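# An exterior Simplex type algorithm for linear programming with a polynomial expected number of pivots

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exterior point simplex algorithm follows two paths, one of basic solutions and one of feasible solutions. We present a Randomized Exterior Point Simplex Algorithm (REPSA) in which a feasible primal–dual pair travels straight toward the current basic solution. Each pivot is chosen from that pair and the current tableau, and the bases may be neither primal nor dual feasible. Consider a linear program with $m$ equations, $n$ variables and integer data whose subdeterminants are at most $\Delta$. With a big $M$ start and a final basis identification, REPSA solves it in $O(n\sqrt m\log n\Delta)$ expected pivots, whether or not it is degenerate. Exact real arithmetic and exact random numbers are assumed. The proof rests on an invariant distribution of bases and interior points. The same two paths also admit a pivot rule with $O(n\log n\,\log n\Delta)$ expected pivots, although we do not know how to evaluate that rule efficiently.

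*Key words:* Linear Programming, Exterior Point Algorithm, Randomized Pivot Rule, Minimum Cost Network Flow Problem.
*MSC:* 90C05, 90C49, 90C35, 68W20

## 1 Introduction

Linear programs can be solved in polynomial time, and even in strongly polynomial time (see [10] for this result of OpenAI and an improvement). Much less is known about algorithms that advance by pivoting. Orlin [16] gave a polynomial primal simplex algorithm for the Minimum Cost Network Flow Problem (MCNFP). For general programs, Kelner and Spielman [9] obtained a randomized polynomial algorithm by walking on auxiliary polytopes, which are perturbed and rescaled between walks. Andersen and Ye [1] attach pivots to an interior point method, whose progress comes from Newton steps. Short pivot sequences can also be constructed once an optimal solution is known [4, 8].

Exterior point algorithms were introduced by Paparrizos [17, 18] and are surveyed in [20]. They let the basic solution leave the feasible region, and they steer it by means of a second, feasible solution on a line through it. Paparrizos, Samaras and Sifaleras [19] developed the network version, NEPSA. They proved it finite on nondegenerate problems, and left open its anti-cycling rules and its behavior on Zadeh's networks. Algorithms guided by the segment between a feasible point and a basic solution appear in [5, 21]. The one in [23] also allows bases that are neither feasible nor improving. These methods are motivated by the hope that the second path shortens the first. To our knowledge, no polynomial bound has been proved for any of them on general linear programs, and an exponential example is given in [18].

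In this paper we prove such a bound for a new member of the family. In its main loop, REPSA moves a strictly feasible primal–dual pair part of the way toward the basic solution, using a randomized ratio test. It then selects a leaving variable, and afterward an entering variable from the pivot row. It has no barrier parameter, computes no Newton direction and perturbs no data. For integer data and in exact arithmetic, the expected number of pivots is $O(n\sqrt m\log n\Delta)$ (Theorem 9). This is $O(n\sqrt m\,L)$ for input length $L$. By contrast, NEPSA can need exponentially many pivots (Theorem 11).

The analysis uses no potential function. We identify a distribution under which the complementary products are independent and the basis is weighted by its squared determinant. The pivot rule carries this distribution along as the duality gap shrinks, so counting pivots reduces to estimating an integral. Several ingredients are borrowed:

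- Basic solutions weighted by squared determinants average to a least squares solution [2]. Thus the mean motion of our pair is the affine scaling direction of [15].
- The moment calculations follow the theory of volume sampling [6].
- Preserving a distribution by straight motion interrupted by jumps is the principle of event-chain and zig-zag samplers [3, 14].

Our pivots need not improve the basic solution, and they need not be admissible in the sense of [8]. We therefore claim nothing about the classical simplex method or about diameters of polyhedra. Nor do we improve the best running time for linear programming.

Section 2 fixes the notation and Section 3 describes REPSA. Section 4 proves its correctness and the invariance property. Section 5 counts pivots and operations and treats networks. Section 6 concludes.

## 2 Notations and definitions

We consider the problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{1}$$

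where $A$ is an $m\times n$ matrix of rank $m$ and $1\le m<n$. Products, quotients, powers and logarithms of vectors are taken componentwise. We write $\alpha^+=\max(\alpha,0)$ and $\alpha^-=\max(-\alpha,0)$.

A *pair* is a vector $z=(y,\sigma)$ with $Ay=b$ and $\sigma=c-A^T\omega$ for some $\omega$. Its *gap* is $y^T\sigma$. Let $Z$ be the set of pairs with $y>0$ and $\sigma>0$. We assume that $Z\neq\emptyset$; Section 3.3 shows how to arrange this.

For a basis $B$, let $N$ be the set of nonbasic indices. Let $h_{ij}$, $i\in B$, be the entries of the tableau $A_B^{-1}A$. The basic solution $x$ and the reduced costs $s$ form a pair $z^B=(x,s)$, and $B$ is *optimal* if $x,s\ge0$. Every pair satisfies

$$y_i=x_i-\sum_{j\in N}h_{ij}y_j\quad(i\in B),\qquad \sigma_j=s_j+\sum_{i\in B}h_{ij}\sigma_i\quad(j\in N).\tag{2}$$

We call $f=(y_N,\sigma_B)$ the *free coordinates* of the pair. They determine the other, *dependent*, coordinates.

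Given $B$ and $z\in Z$, define

$$\delta_k=1-\frac{x_k}{y_k}-\frac{s_k}{\sigma_k},\qquad v=A_B^{-1}A\sigma^{-1},\qquad e_i=\sigma_iv_i-\frac{x_i}{y_i}\quad(i\in B).$$

By (2), for $i\in B$ and $j\in N$,

$$\delta_i=-\sum_{j\in N}h_{ij}\frac{y_j}{y_i},\qquad \delta_j=\sum_{i\in B}h_{ij}\frac{\sigma_i}{\sigma_j},\qquad e_i=\sum_{j\in N}h_{ij}\Big(\frac{\sigma_i}{\sigma_j}-\frac{y_j}{y_i}\Big).$$

In particular,

$$\sum_{i\in B}e_i=\sum_{k=1}^n\delta_k.\tag{3}$$

Keeping only the positive terms gives

$$G_i=\sum_{j\in N}h_{ij}^-\frac{y_j}{y_i},\qquad G_j=\sum_{i\in B}h_{ij}^+\frac{\sigma_i}{\sigma_j},\qquad R_i=\sum_{j\in N}\Big(h_{ij}^+\frac{\sigma_i}{\sigma_j}+h_{ij}^-\frac{y_j}{y_i}\Big).$$

Thus $G_k\ge\delta_k^+$ and $R_i\ge e_i^+$.

The remaining notation is needed only in the proofs. Put $p=y\sigma$, $d=y/\sigma$ and $D=\operatorname{diag}(d)$. By the Cauchy–Binet formula,

$$\pi(B)=\frac{\det(A_B)^2\prod_{i\in B}d_i}{\det(ADA^T)}$$

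is a probability distribution on the bases, depending on $z$. Let $P$ be the orthogonal projection onto the row space of $AD^{1/2}$, and put $\ell_k=P_{kk}$. It is well known that $\ell_k=\sum_{B\ni k}\pi(B)$, and that $\sum_k\ell_k=m$.

Arithmetic operations, comparisons, powers, logarithms and uniform random draws from $(0,1)$ are exact and have unit cost.

## 3 Description of REPSA algorithm

### *3.1 Analytic description*

The algorithm keeps a basis $B$ and a pair $z\in Z$. At *Step 1* it leaves the main loop if $B$ is optimal or if the gap is at most a threshold $\varepsilon$.

At *Step 2* it draws independent uniform numbers $\xi_k\in(0,1)$ and performs the ratio test

$$\theta=\min_{k:\,G_k>0}\theta_k,\qquad \theta_k=\frac{1-\xi_k^{\,\delta_k/(2G_k)}}{\delta_k}.\tag{4}$$

If $\delta_k=0$, the limit $\theta_k=-\ln\xi_k/(2G_k)$ is used. If $\delta_k>0$, then $\theta_k$ is a random fraction of the usual ratio $1/\delta_k$. The pair is replaced by

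$$z\leftarrow(1-\theta)z+\theta z^B.\tag{5}$$

Steps 3 and 4 use this new pair.

At *Step 3* a candidate $i$ for leaving is selected. Let $k$ attain the minimum in (4). If $k\in B$, then $i=k$. Otherwise $i\in B$ is drawn with probability proportional to $h_{ik}^+\sigma_i$. The candidate is accepted with probability $e_i^+/R_i$. If it is rejected, the iteration ends without a pivot.

At *Step 4* the entering index $l$ is drawn with probability proportional to $\beta_l^-$, where

$$\beta_l=h_{il}\Big(v_iy_l-\frac{x_i}{\sigma_l}\Big).\tag{6}$$

The basis becomes $B-i+l$.

### *3.2 Pseudo code*

**Algorithm 1** REPSA

```
Step 0 (Initialization)
 1: Form problem (7) and draw B and z as in Section 3.3
Step 1 (Test of optimality)
 2: while B is not optimal and the gap exceeds ε do
Step 2 (Move of the feasible pair)
 3:    Compute θ and k by (4), and update z by (5)
Step 3 (Choice of leaving variable)
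 4:    Select the candidate i
 5:    with probability max(e_i, 0)/R_i do
Step 4 (Choice of entering variable and pivoting)
 6:        Draw l using (6), and pivot on (i, l)
 7: end while
Step 5 (Basis identification)
 8: if B is not optimal, finish as in Section 3.3
```

### *3.3 Starting and finishing*

Let the data be integral. Let the integer $\Delta\ge1$ bound the absolute values of all square subdeterminants of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$, and put $M=m\Delta+1$.

Partition the variables into *groups*. For a general program we use a single group. For a network we group the arcs by their tails. The algorithm is run on

$$\begin{aligned}\min\ \ &c^Tx+M\textstyle\sum_i(a_i^++a_i^-)\\ \text{s.t.}\ \ &Ax+a^+-a^-=b,\\ &\textstyle\sum_{j\in K}x_j+x_K=2M\quad\text{for every group }K,\end{aligned}\tag{7}$$

with all variables nonnegative. Here $a_i^+$, $a_i^-$ and $x_K$ are new variables.

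Problem (7) has $\bar m=O(m)$ rows and $\bar n=O(n)$ columns, with $\bar n\ge5$. Let $\bar\Delta$ bound the absolute determinants of its bases. With one group, expansion along the last row shows that $\bar\Delta=(m+1)\Delta$ will do. Set

$$\mu=80\,\bar n^3\Delta M^2,\qquad\varepsilon=(2\bar n\bar\Delta^2)^{-2}.$$

*Step 0.* The *blocks* are the groups, each with its slack variable $x_K$, and the couples $\{a_i^+,a_i^-\}$. Draw independent numbers $\hat q_1,\dots,\hat q_{\bar n}$ with density $qe^{-q}$ on $(0,\infty)$. Repeat until all of them are at least $1/\bar n$ and their sum is at most $10\bar n$.

In each block $K$, put $S_K=\sum_{j\in K}\hat q_j$ and mark one index, choosing $j$ with probability $\hat q_j/S_K$.

- In a group, put $\hat y_j=2M\hat q_j/S_K$ and $\hat\sigma_j=\mu S_K/(2M)$. Only the marked index is basic.
- In a couple, put $\hat\sigma_j=2M\hat q_j/S_K$ and $\hat y_j=\mu S_K/(2M)$. Only the unmarked index is basic.

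This defines a basis $B$ of (7), whose matrix is triangular up to permutations. The starting pair is the pair of (7) with free coordinates $(\hat y_N,\hat\sigma_B)$.

*Step 5* is the basis identification of [1, 13]. For every $k$, replace the smaller of $y_k$ and $\sigma_k$ by zero. Call an index *misplaced* if its free coordinate is positive. While there is a misplaced index, do the following.

(a) If $h_{ij}\ne0$ for some misplaced $i\in B$ and misplaced $j\in N$, pivot on $(i,j)$.

(b) Otherwise, decrease the free coordinate of one misplaced index $k$, changing the dependent coordinates according to the coefficients in (2). Stop when it reaches zero, or when the dependent coordinate of some index $l$ is about to become negative. In the latter case, pivot so as to exchange $k$ and $l$.

## 4 Proofs of correctness

Theorems 1–4 hold for any problem of the form (1) with $Z\ne\emptyset$. They will be applied to (7).

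**Theorem 1** *Every iteration is well defined and keeps $z$ in $Z$. The move (5) multiplies the free coordinates and the gap by $1-\theta\in(0,1)$, and it multiplies $p_k$ by $(1-\theta)(1-\theta\delta_k)$.*

**Proof** The free coordinates of $z^B$ are zero. Hence (5) multiplies the free member of $(y_k,\sigma_k)$ by $1-\theta$ and the dependent member by $1-\theta\delta_k$.

If $\delta_k>0$, then $G_k>0$ and $\theta\le\theta_k<1/\delta_k$. Since $B$ is not optimal, some $\delta_k$ exceeds $1$. Therefore $0<\theta<1$, and all coordinates stay positive. From $(y-x)^T(\sigma-s)=0$ and $x^Ts=0$ we get $\sum_kp_k\delta_k=0$, which proves the claim about the gap.

The candidate in Step 3 has $R_i>0$. In Step 4,

$$\sum_{l=1}^n\beta_l=v_ix_i-x_iv_i=0,\qquad\beta_i=d_ie_i>0.\tag{8}$$

So some $\beta_l$ is negative, and any such $l$ is nonbasic with $h_{il}\neq0$. □

**Theorem 2** *The map $z\mapsto p$ is a diffeomorphism from $Z$ onto the positive orthant. For every basis $B$,*

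$$\det\frac{\partial\ln p}{\partial\ln f}=\frac1{\pi(B)}.$$

**Proof** Bijectivity is classical [12]. The pair with products $p$ corresponds to the unique minimizer of $c^Ty-\sum_kp_k\ln y_k$ subject to $Ay=b$, and this minimizer exists because $Z\ne\emptyset$.

Let $H=A_B^{-1}A_N$, $Y=\operatorname{diag}(y)$ and $\Sigma=\operatorname{diag}(\sigma)$. By (2), the Jacobian matrix, with basic indices listed first, is

$$\begin{pmatrix}I&-Y_B^{-1}HY_N\\ \Sigma_N^{-1}H^T\Sigma_B&I\end{pmatrix}.$$

Its determinant is

$$\det(I+D_B^{-1}HD_NH^T)=\frac{\det(D_B+HD_NH^T)}{\det D_B}=\frac1{\pi(B)}.\qquad\square$$

We now introduce a time $t\ge0$, in which the gap is proportional to $e^{-t}$. While the basis stays fixed,

$$z(t)=z^B+e^{-(t-t_0)}\big(z(t_0)-z^B\big).$$

Fix $\mu>0$ and put $q=e^tp/\mu$ and $u=\ln(e^tf)$. By Theorem 1, during this motion

$$u\ \text{ and }\ \sum_kq_k\ \text{ are constant},\qquad\frac{d}{dt}\ln q_k=-\delta_k.\tag{9}$$

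A system of *rates* consists of nonnegative, locally bounded Borel functions $\gamma(B,B')$ on $Z$. They vanish unless $B'=B$ or $B'$ arises from $B$ by one pivot. The associated *two-path process* moves $z$ as above and jumps from $B$ to $B'$ at rate $\gamma(B,B')$. The rates are *balanced* if, for all $B$ and $z$,

$$\sum_{B'}\big[\pi(B)\gamma(B,B')-\pi(B')\gamma(B',B)\big]=2\pi(B)\sum_k\delta_k.\tag{10}$$

**Theorem 3** *Until REPSA leaves its main loop, its iterations are the jumps of a two-path process with balanced rates. The total jump rate is $2\sum_iR_i$, and the rate of pivots is $2\sum_ie_i^+$.*

**Proof** After a step of length $\theta$, the value $G_k$ becomes $G_k(1-\theta)/(1-\theta\delta_k)$. Also $dt=d\theta/(1-\theta)$. The integral of $2G_k\,dt$ over the step is therefore

$$-\frac{2G_k}{\delta_k}\ln(1-\theta\delta_k),$$

and it equals $-\ln\xi_k$ at $\theta=\theta_k$. Thus (4) selects the first of independent clocks with rates $2G_k$. Step 3 makes $i$ the candidate at rate $2R_i$, and accepts it at rate $2e_i^+$.

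To verify (10), fix $i\in B$ and consider the *cluster* of all bases containing $B-i$. These are the bases $B^l=B-i+l$ with $h_{il}\ne0$, including $B^i=B$. In $B^l$, the entries of $x$ and $v$ with index $l$ are $x_i/h_{il}$ and $v_i/h_{il}$. Moreover, $\pi(B^l)=\pi(B)h_{il}^2d_l/d_i$. Hence

$$\pi(B^l)\,e_l(B^l)=\frac{\pi(B)}{d_i}\,\beta_l.\tag{11}$$

Call the left side the *weight* of $B^l$ in the cluster. The weights sum to zero, by the first identity in (8).

Within the cluster, a member of positive weight sends out a flow $\pi\gamma$ equal to twice its weight. By (11), applied at that member, Step 4 divides this flow among the members of negative weight in proportion to their absolute weights. Each of them therefore receives twice its absolute weight.

So the net outflow of $B$ in this cluster is $2\pi(B)e_i$, whatever the sign of $e_i$. Summing over $i\in B$ and using (3) gives (10). □

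Let $\nu_t$ be the following distribution of $(B,z)$. The numbers $q_1,\dots,q_n$ are independent with density $qe^{-q}$. The pair $z$ has products $\mu e^{-t}q$. Given $z$, the basis has distribution $\pi$.

By Theorem 2, the factor $\pi(B)$ cancels the Jacobian. In the coordinates $(B,u)$, the density of $\nu_t$ is therefore

$$\varphi=\prod_kq_k^2e^{-q_k},\tag{12}$$

which is the same function of $q$ for every basis. The next theorem is the heart of the analysis.

**Theorem 4** *Suppose that the rates are balanced and that the law of the initial state is at most $\kappa\nu_0$. Put $\Gamma=\sum_{B'}\gamma(B,B')$. Then the process almost surely does not reach the boundary of $Z$ between jumps. The expected number of jumps in $[0,T]$ is at most*

$$\kappa\int_0^TE_{\nu_t}[\Gamma]\,dt.$$

*The same bound holds for the number of pivots, with $\gamma(B,B)$ omitted from $\Gamma$.*

**Proof** Define the incoming rate

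$$I=\sum_{B'}\frac{\pi(B')}{\pi(B)}\gamma(B',B).$$

By (9), (10) and (12), while $B$ and $u$ are fixed,

$$\frac{d}{dt}\ln\varphi=-2\sum_k\delta_k=I-\Gamma.\tag{13}$$

If the motion approaches the boundary in finite time, then $\varphi\to0$. By (13) the integral of $\Gamma$ then diverges, so almost surely a jump comes first.

Let $\psi_t^r$ be the density of the state at time $t$, in the coordinates $(B,u)$, on the event that fewer than $r$ jumps have occurred. Thus $\psi_t^0=0$. We prove by induction that $\psi_t^r\le\kappa\varphi$.

Fix $B$, $u$ and $t$, and let $z(\tau)$ be the pair with free coordinates $e^{-\tau}e^u$. Suppose $z(t)\in Z$. Since $Z$ is convex, the times $\tau\in[0,t]$ with $z(\tau)\in Z$ form an interval $\mathcal T$ ending at $t$. Put $W(\tau)=\exp(-\int_\tau^t\Gamma)$.

A jump from $B'$ to $B$ leaves $z$ unchanged. By Theorem 2, the change of coordinates multiplies densities by $\pi(B')/\pi(B)$. Conditioning on the last jump gives

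$$\psi_t^{r+1}=\psi_0W(0)+\int_{\mathcal T}W(\tau)\sum_{B'}\frac{\pi(B')}{\pi(B)}\gamma(B',B)\,\psi_\tau^r\big(B',z(\tau)\big)\,d\tau.$$

Here $\psi_0$ is the initial density, and the first term is absent if $0\notin\mathcal T$.

By the induction hypothesis and (13), the integrand is at most $\kappa WI\varphi=\kappa(W\varphi)'$. The first term, when present, is at most $\kappa(W\varphi)(0)$. Hence $\psi_t^{r+1}\le\kappa(W\varphi)(t)=\kappa\varphi(t)$.

Letting $r\to\infty$ shows that the law at time $t$, on the event that the jumps have not accumulated, is at most $\kappa\nu_t$. The expected number of jumps of any given kind is the expected time integral of their rate. The bounds follow. □

When the bound on the jumps is finite, they do not accumulate. Taking $\kappa=1$ then shows that the process carries $\nu_0$ exactly into $\nu_t$.

**Theorem 5** *For problem (7), Step 0 produces a pair in $Z$ with gap at most $11\bar n\mu$. The law of the starting state is at most $2\nu_0$.*

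**Proof** Call the *model* the problem obtained from (7) by replacing $A$, $b$ and $c$ by zero. The vector $(\hat y,\hat\sigma)$ is its positive pair with products $\mu\hat q$. Its bases contain one index from each block and have determinant $\pm1$.

The ratio $\hat y_j/\hat\sigma_j$ is proportional to $\hat q_j$ within a group, and to $1/\hat q_j$ within a couple. So the marking draws $B$ from the distribution $\pi$ of the model. Without the repetition, $(B,u)$ would thus have density $\varphi(\hat q)$, by (12) applied to the model.

A draw is rejected with probability at most $1/(2\bar n)+1/5<1/3$. The actual density is therefore at most $\frac32\varphi(\hat q)$.

Next we compare the starting pair with $(\hat y,\hat\sigma)$. On each group we have $y=\hat y$, since the nonbasic entries and the sum agree. On each couple we have $\sigma=\hat\sigma$, since the basic entry agrees and the sum is $2M$ in both problems. These unchanged factors lie in $(0,2M]$. In particular, the multipliers $\omega_i$ of the first $m$ equations satisfy $|\omega_i|\le M$.

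The other factors change by a bounded amount:

- In a group, $\sigma_j-\hat\sigma_j$ is the difference of $c_j-A_j^T\omega$ and the same expression for the basic index. The expression is zero for the slack variable. So $|\sigma_j-\hat\sigma_j|\le2\Delta(1+mM)$.
- In the $i$-th couple, $|y_j-\hat y_j|\le|b_i-(Ay)_i|\le\Delta(1+2nM)$.

Both bounds are at most $4n\Delta M$. Hence

$$|q_j-\hat q_j|\le\frac{8n\Delta M^2}{\mu}\le\frac1{10\bar n^2}.$$

All products are positive, and so $z\in Z$. The gap is at most $11\bar n\mu$. Finally, since $\hat q_j\ge1/\bar n$,

$$\frac32\cdot\frac{\varphi(\hat q)}{\varphi(q)}\le\frac32\Big(1-\frac1{10\bar n}\Big)^{-2\bar n}e^{1/(10\bar n)}\le\frac32\cdot\frac54\,e^{1/50}<2.\qquad\square$$

**Theorem 6** *From a pair in $Z$ with gap at most $\varepsilon$, Step 5 reaches an optimal basis of (7) in at most $\bar n$ pivots. Problem (1) has an optimal solution if and only if, at an optimal basis of (7), $a^+=a^-=0$ and every $x_K$ has reduced cost zero. In that case the basic solution and its multipliers are optimal for (1) and its dual.*

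**Proof** After the truncation, $y$ and $\sigma$ are nonnegative and complementary. Operation (a) makes both $i$ and $j$ cease to be misplaced.

In (b), the only dependent coordinates that change belong to indices that are not misplaced. Complementarity is thus preserved. At the end of (b), neither $k$ nor $l$ is misplaced. No operation creates a misplaced index, so there are at most $\bar n$ operations.

Each truncated entry was at most $\sqrt\varepsilon$. The final vectors are the basic solution and reduced costs of the final basis for the data altered by the truncation. Tableau entries are at most $\bar\Delta$ in absolute value. Therefore the true $x$ and $s$ differ from these nonnegative vectors by at most $\bar n\bar\Delta\sqrt\varepsilon=1/(2\bar\Delta)$ in each entry. A negative entry of $x$ or $s$ would be at most $-1/\bar\Delta$. So the basis is optimal.

If (1) has an optimal solution, it has an optimal basis. By Cramer's rule, its basic values and multipliers are at most $\Delta$ in absolute value. They extend to an optimal pair of (7) in which all $x_K$, and the reduced costs of all $a_i^\pm$, are positive. Complementary slackness forces the stated conditions on every optimal pair of (7).

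Conversely, under those conditions the solution restricts to complementary feasible solutions of (1) and its dual. □

If (1) has no optimal solution, a second run with $c=0$ decides whether it is infeasible or unbounded.

## 5 Number of pivots and implementation

Put $S=\sum_kq_k$ and $S'=\sum_k1/q_k$. Under $\nu_t$ we have $Eq_k=2$ and $E(1/q_k)=1$. Hence

$$E_{\nu_t}\sqrt{SS'}\le\sqrt2\,n.\tag{14}$$

Theorems 7 and 8 again concern any problem (1) with $Z\neq\emptyset$.

**Theorem 7** *Under $\nu_t$, the mean rate of pivots of REPSA is at most $3n\sqrt m$, and its mean rate of iterations is at most $6mn$.*

**Proof** Fix $z$, an index $k$ and a vector $w\in\mathbb R^n$. For $B\ni k$ and $C=B-k$, Cramer's rule gives

$$\pi(B)\,(A_B^{-1}Aw)_k^2=d_k\,\frac{\det(A_C,Aw)^2\prod_{i\in C}d_i}{\det(ADA^T)}.$$

By Cauchy–Binet, the sum of the numerators over all sets $C$ of size $m-1$ is

$$\det\big(ADA^T+Aww^TA^T\big)-\det(ADA^T)=\det(ADA^T)\,\|PD^{-1/2}w\|^2.$$

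The Cauchy–Schwarz inequality now yields

$$\sum_{B\ni k}\pi(B)\,\big|(A_B^{-1}Aw)_k\big|\le\sqrt{d_k\ell_k}\,\|PD^{-1/2}w\|.\tag{15}$$

Take $w=y$ and then $w=\sigma^{-1}$. Since $y=\sqrt{dp}$ and $\sigma=\sqrt{p/d}$, we obtain

$$E_\pi\sum_{i\in B}\frac{|x_i|}{y_i}\le\sqrt S\sum_k\sqrt{\ell_k/q_k}\le\sqrt{mSS'},$$

$$E_\pi\sum_{i\in B}\sigma_i|v_i|\le\sqrt{S'}\sum_k\sqrt{\ell_kq_k}\le\sqrt{mSS'}.$$

The weights in each cluster sum to zero. The mean rate of pivots at $z$ is therefore

$$2E_\pi\sum_ie_i^+=E_\pi\sum_i|e_i|\le2\sqrt{mSS'}.$$

Taking for $w$ the $j$-th unit vector in (15) gives $\sum_{B\ni k}\pi(B)|h_{kj}|\le\sqrt{\ell_k\ell_jd_k/d_j}$. Hence

$$2E_\pi\sum_iR_i\le2\sum_{k,j}\sqrt{\ell_k\ell_j}\Big(\sqrt{q_k/q_j}+\sqrt{q_j/q_k}\Big)\le4m\sqrt{SS'}.$$

Both claims follow from (14). □

Theorem 4 allows any balanced rates. By optimizing over them, the factor $\sqrt m$ can be replaced by a logarithm.

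**Theorem 8** *There are balanced rates whose mean under $\nu_t$ is at most $6n(1+\ln n)$.*

**Proof** Fix $z$ and put $F(B)=\sum_{i\in B}e_i$. Summing (10) over $B$ for the rates of Theorem 3 shows that $E_\pi F=0$.

Balanced rates correspond to flows $\pi(B)\gamma(B,B')$, with supplies $2\pi(B)F(B)$, on the connected graph of bases and pivots. Choose a flow of least total value. Among these choose the one of least Euclidean norm, so that the choice is Borel in $z$. By network flow duality its total value is

$$\max_\chi\ 2\operatorname{Cov}_\pi(F,\chi),$$

where $\chi$ ranges over the functions that change by at most $1$ in a pivot.

Put $\tilde A=AD^{1/2}$, and fix $g,w\in\mathbb R^n$. For a set $J$ of columns of rank $m$, let $w^J$ be the vector of least norm that is supported on $J$ and satisfies $\tilde Aw^J=\tilde Aw$. We claim that

$$|\operatorname{Cov}_\pi(g^Tw^B,\chi)|\le(1+\ln n)\|g\|\|w\|.\tag{16}$$

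We use the reverse sampling of [6]. Let $|J|=m+r$, and let $\pi_J$ be $\pi$ conditioned on $B\subseteq J$. Let $Q$ be the orthogonal projection onto $\ker\tilde A_J$, with columns $Q_k$. Then $Q_{kk}$ is the $\pi_J$-probability that $k\notin B$.

Starting from all the columns, repeatedly delete an index $k\in J$ with probability $Q_{kk}/r$. Every basis in $J$ omits $r$ indices, so $\pi_J$ is the corresponding mixture of the $\pi_{J-k}$. Hence the final basis has distribution $\pi$, and $E_{\pi_J}\chi$ is a martingale.

Determinantal measures have the stochastic covering property [11, 22]: the laws $\pi_J(\cdot\mid k\in B)$ and $\pi_J(\cdot\mid k\notin B)$, when both are defined, can be coupled so that the two bases differ by one exchange. The increments of $E_{\pi_J}\chi$ are therefore at most $1$ in absolute value.

Put $\rho^J=Qg_J$. Orthogonal projection gives

$$w^{J-k}=w^J-\frac{w_k^J}{Q_{kk}}Q_k,$$

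$$\|w^{J-k}\|^2=\|w^J\|^2+\frac{(w_k^J)^2}{Q_{kk}},\qquad\|\rho^{J-k}\|^2=\|\rho^J\|^2-\frac{(\rho_k^J)^2}{Q_{kk}}.$$

Since $Qw^J=0$, the sequence $g^Tw^J$ is a martingale. Its mean absolute increment, given $J$, is at most

$$\frac1r\sum_k|w_k^J\rho_k^J|\le\frac1r\|w^J\|\|\rho^J\|.$$

One deletion multiplies $\|w^J\|^2$ in expectation by at most $1+1/r$, and $\|\rho^J\|^2$ by $1-1/r$. With $r_0=n-m$, at level $r$ we thus have

$$E\|w^J\|^2\cdot E\|\rho^J\|^2\le\frac{r_0+1}{r+1}\cdot\frac r{r_0}\,\|w\|^2\|g\|^2\le\|w\|^2\|g\|^2.$$

The covariance in (16) is the sum of the expected products of the increments of the two martingales. It is at most $\sum_{r=1}^{r_0}\|g\|\|w\|/r$ in absolute value, which proves (16).

Now $\sum_i\sigma_iv_i=g^Tw^B$ for $(g,w)=(p^{1/2},p^{-1/2})$, and $\sum_ix_i/y_i$ has the same form with $g$ and $w$ interchanged. In both cases $\|g\|\|w\|=\sqrt{SS'}$. So the total flow is at most $4(1+\ln n)\sqrt{SS'}$. The rates are therefore locally bounded, and (14) finishes the proof. □

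A rate linear in $n$ is unavoidable for a method that uses the moves (5) and keeps most products comparable. Take $A=(1,\dots,1)$, $b=1$ and $c=0$. Then $y_j$ is the share of $p_j$ in the gap, and it shrinks with the gap while $j$ is nonbasic. At any moment, at least half of the $y_j$ are at most $2/n$. Suppose that three quarters of the products must always be at least $\alpha$ times their mean. Then at least $n/4$ indices must be basic at some time while the gap falls by a factor $3/\alpha$.

We can now state the main result.

**Theorem 9** *Let (1) have integer data, with $\Delta$ as in Section 3.3. With probability one, REPSA terminates and either returns optimal primal and dual solutions or correctly reports that there are none. It makes*

$$O\big(n\sqrt m\,\log n\Delta\big)$$

*pivots and $O(m^{3/2}n^2\log n\Delta)$ operations in expectation. If the main loop is replaced by the process of Theorem 8, run until the gap is $\varepsilon$, the expected number of pivots is $O(n\log n\,\log n\Delta)$.*

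**Proof** Put $T=\ln(11\bar n\mu/\varepsilon)=O(\log n\Delta)$. By Theorem 5, the gap is at most $\varepsilon$ from time $T$ onward. So every iteration except possibly the last ends in $[0,T]$.

By Theorems 3, 4, 5 and 7, the main loop has in expectation at most $12\bar m\bar nT+1$ iterations and at most $6\bar n\sqrt{\bar m}\,T+1$ pivots. The first tableau needs at most $\bar m$ pivots. Step 5 needs at most $\bar n$ pivots, and the answer is correct by Theorem 6. The last assertion follows in the same way from Theorem 8.

After a pivot, the tableau and all $G_k$ are updated in $O(mn)$ operations. An iteration without a pivot needs only $O(n)$ operations. Indeed, the $G_k$ are rescaled as in the proof of Theorem 3, and Step 3 reads one column and one row. Step 5 takes $O(mn^2)$ operations. The operation count follows. □

We finally return to the problem studied in [19].

**Theorem 10** *Consider an uncapacitated MCNFP on a connected loopless network with $m+1$ nodes, $n>m$ arcs, and integer supplies and costs. With the arcs grouped by their tails, every basis of (7) is a spanning tree of an auxiliary network. REPSA solves the problem in $O(n\sqrt m\log n\Delta)$ expected pivots, where $\Delta=(1+\|b\|_1)(1+\|c\|_1)$.*

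**Proof** Delete one redundant conservation equation. Total unimodularity justifies the value of $\Delta$.

In (7), subtract the equation of each group from the conservation equation of its node, if that equation was kept. Each column then has at most one entry $+1$, at most one entry $-1$, and zeros elsewhere. So the matrix is an incidence matrix with one row deleted, and we may take $\bar\Delta=1$. Row operations change neither the tableaux nor the pairs. The proof of Theorem 9 applies. □

No polynomial bound holds for NEPSA itself.

**Theorem 11** *For every $k$ there are an uncapacitated network with $O(k)$ nodes and arcs and a feasible starting tree from which NEPSA makes at least $2^k$ pivots, however ties are broken.*

**Proof** We use Zadeh's construction [24], in the form given by Disser and Skutella [7]. It is a capacitated network with $O(k)$ nodes and arcs and maximum flow $2^k$. The least cost of sending $\alpha$ units from source to sink is piecewise linear in $\alpha$, with $2^k$ distinct slopes.

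Remove the capacities by the standard transformation. Add a return arc $a$ whose cost is so negative that every optimal solution sends $2^k$ units through it. Start from a primal and dual feasible tree of the problem without $a$. Then $a$ is the only arc with negative reduced cost.

The rule for the entering arc in [19] keeps all other reduced costs nonnegative. It keeps that of $a$ negative until $a$ enters, and NEPSA then stops at an optimum.

At each tree, consider the line obtained by sending flow around the cycle of $a$. By complementary slackness, every feasible point of this line is optimal among the flows with the same value on $a$. The rule for the leaving arc selects the last feasible point of the line. That point also lies on the line of the next tree, or is its basic flow if $a$ enters.

Hence each pivot advances the feasible flow on $a$ within a single linear piece of the cost function. All $2^k$ pieces must be crossed. □

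## 6 Conclusions and future work

We have shown that an exterior point simplex algorithm can solve every linear program with integer data in a polynomial expected number of pivots, in exact arithmetic. Until the final basis identification, its feasible path is directed at the basic solutions it visits. Degeneracy needs no separate anti-cycling rule.

Three questions remain. The rule of Theorem 8 is defined by a flow problem on all bases, and we do not know whether its bound can be attained with $O(mn)$ work per pivot. We have not analyzed finite precision or carried out computational experiments. Finally, it is open to us whether a similar rule can keep every basis dual feasible, as in [21], and still make polynomially many pivots.
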